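# STOCHASTIC APPROXIMATION AND LARGE DEVIATIONS: THE EXACT OPTIMAL ESCAPE RATE FOR A CLASS OF BOUNDED ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $P_N$ be the probability that an unprojected stochastic approximation is ever outside a given ball about its limit from step $N$ on. The best decay of $P_N$ over all deterministic gain sequences is found, including the leading constant. The dynamics are bounded, the mean ODE is globally stable, and the noise is a non-degenerate, uniformly recurrent, state-dependent Markov chain. The radial dynamics must have a suitably regular limit at infinity, with inward mean, which in dimension two or more does not depend on the direction. Then every gain sequence satisfies
$$\liminf_N \frac{-\log P_N}{N\exp(-\kappa\sqrt{\log N})}\le C^*,$$
and one explicit sequence attains $C^*$ as a limit. The constants $\kappa$ and $C^*$ are explicit, and depend neither on the ball nor on the dynamics in any bounded set. For the quantile recursion with Weibull-type tails, the optimal rate is found up to a constant factor.

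**Key Words:** Stochastic approximation, large deviations, optimal gains, lower bounds, state-dependent noise

**AMS #** 60F10, 62L20

## 1. INTRODUCTION

We determine the best large deviations rate that a choice of gains can give for a class of algorithms
$$X_n=X_{n-1}+a_nb(X_{n-1},\xi_n),\qquad X_n\in R^r,\quad |b|\le K.\tag{1.1}$$
A *gain sequence* is any deterministic sequence with $0<a_n\to0$ and $\sum a_n=\infty$. It need not be monotone. The stable point of the mean ODE is placed at the origin.

Dupuis and Kushner [1, Theorem 3.1] proved, for very general noise and gains, that for a suitable neighborhood $G$ and small $\delta$,
$$\limsup_N a_N\log P\{X_n\notin G\text{ for some }n\ge N\mid |X_N|\le\delta\}\le-\bar S^*<0.\tag{1.2}$$
They proposed (1.2) as a rate of convergence and as a way to compare algorithms. It favors small gains, and for $a_n=1/n$ it is exponential in $N$. But it takes for granted that the algorithm is near the origin at time $N$. We ask how far the rate can be improved by the choice of gains when the conditioning is removed. For a fixed initial condition and $\epsilon>0$, put
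$$P_N=P\{|X_n|>\epsilon\text{ for some }n\ge N\}.$$

The answer depends only on the dynamics far from the origin. There, let $\mu$ be the mean inward speed, $\nu$ the largest outward speed, and $L$ the Legendre transform of the $H$-functional of the radial velocity. Define
$$\rho=\frac{\mu}{\mu+\nu},\qquad \kappa=\sqrt{2\log(1/\rho)},\qquad f(n)=ne^{-\kappa\sqrt{\log n}},\tag{1.3}$$
$$C^*=\frac{e(\mu+\nu)}{\sqrt\rho}\exp\Big\{\frac1{\mu+\nu}\int_{-\mu}^{\nu}\log L'(\beta)\,d\beta\Big\}.\tag{1.4}$$
Under the stability, non-degeneracy and radial limit assumptions (A2.1)–(A2.5), we prove
$$\max_{\{a_n\}}\ \liminf_N\frac{-\log P_N}{f(N)}=C^*.\tag{1.5}$$
The maximum is attained, for all $\epsilon$ at once, by taking for large $n$
$$a_n=\frac{\exp(\kappa\sqrt{\log n})}{n\log\log n}.\tag{1.6}$$
Moreover, any maximizing sequence has the same partial sums as (1.6), up to a factor $(\log n)^{o(1)}$.

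The scale $f$ comes from a competition between two escape routes. Let $t_n=a_1+\dots+a_n$, and let $m(\cdot)$ be the inverse function. The route seen by (1.2) is a burst of bad noise lasting about $1/a_N$ steps. On the other route, the noise pushes outward during the first $k$ steps, where $t_k=\rho t_N$. The bounded drift then cannot bring the iterate back by step $N$. Equating the two costs suggests $m'(t)\approx m(\rho t)$, a classical functional equation [10], [11]. This is only motivation. To get (1.4), we use a change of measure that does not depend on the gains. It yields an inequality which is linear in $\{t_n\}$, so a comparison argument handles all gain sequences together.

Two-sided conditional escape estimates for particular gains are in [2], [3]. Large deviations of the Robbins–Monro process were studied by Woodroofe [4] and by Komlós and Révész [5]. To our knowledge, the observation that bad early data can destroy exponential decay, when $a_n=1/n$ and the regression function is bounded, goes back to [5]. More recently, [6] gives a large deviations upper bound for strongly convex costs, where the drift is unbounded, and [7] gives tail bounds for recursive quantile estimates. In [8], the smallest gradient norm seen so far is shown to have tails of speed $n/\log n$, with a lower bound of speed $n$. The paper [9] studies failure exponents of subgradient schedules designed for a given horizon. Here we treat the iterate itself, optimize over all infinite gain sequences, and obtain matching constants.

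Section 2 contains the assumptions and examples. In Section 3, (1.5) is derived from two estimates, which are proved in Section 4. Section 5 treats the quantile recursion, where outward steps become rare at infinity and the answer changes. Two technical lemmas are proved in the Appendix.

## 2. BACKGROUND AND ASSUMPTIONS

The initial values $X_0=x_0$ and $\xi_0$ are fixed, and $b$ is measurable. Let $\mathcal F_n$ be generated by $\xi_1,\dots,\xi_n$. We write
$$Z_n=|X_n|,\qquad s_n=\sqrt{\log n},\qquad t_0=0,\qquad \bar a=\sup_n a_n.$$
The letters $c,C$ denote positive constants whose values may change.

The noise model is a uniformly recurrent form of the state-dependent model of [1, Section 2, Example 4].

**A2.1.** *There are a probability space $(M,\sigma)$, a number $c_0\in(0,1)$, and jointly measurable transition densities $c_0\le p^x(\xi,\xi')\le1/c_0$ such that*
$$P\{\xi_n\in d\xi'\mid\mathcal F_{n-1}\}=p^{X_{n-1}}(\xi_{n-1},\xi')\,\sigma(d\xi').$$

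Put $\hat b(x,\xi)=\int b(x,\xi')p^x(\xi,\xi')\sigma(d\xi')$. Let $\bar b(x)$ be the mean of $\hat b(x,\cdot)$ under the invariant law of $p^x$.

**A2.2.** *The functions $p^x$ and $\hat b$ are continuous in $x$, uniformly in the noise variables. The ODE $\dot x=\bar b(x)$ has unique forward solutions, and $0$ is globally asymptotically stable.*

**A2.3.** *For every $x$ and every unit vector $w$, $\sigma\{\xi:\langle b(x,\xi),w\rangle\ge c_0\}\ge c_0$.*

Thus, given the past, a step of at least $c_0a_n$ in any chosen direction has probability at least $c_0^2$. We call such a step a *push*.

An *end* is a connected component of $R^r\setminus\{0\}$. There are two ends if $r=1$, and one otherwise.

**A2.4.** *For each end $\mathcal E$ there are a transition density $p$ and a function $y$ such that, for $x\in\mathcal E$, $|x|\ge1$, and all $\xi,\xi'$,*
$$|p^x(\xi,\xi')-p(\xi,\xi')|+\big|\langle b(x,\xi),x/|x|\rangle-y(\xi)\big|\le\omega(|x|).$$
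*Here $\omega$ is nonincreasing and $\omega(R)(\log R)^2\to0$.*

We have $0\le|x+w|-|x|-\langle w,x/|x|\rangle\le|w|^2/(2|x|)$. So, after adding $K^2\bar a/(2R)$ to $\omega(R)$,
$$|Z_i-Z_{i-1}-a_iy(\xi_i)|\le a_i\omega(Z_{i-1})\quad\text{if }X_{i-1}\in\mathcal E,\ Z_{i-1}\ge1.\tag{2.1}$$

**The H and L-Functionals at Infinity.** Fix an end, and let $\{\xi_i^\infty\}$ be the chain with transition density $p$. Define
$$H(\alpha)=\lim_n\frac1n\log E\exp\Big(\alpha\sum_{1}^ny(\xi_i^\infty)\Big),\qquad L(\beta)=\sup_\alpha[\alpha\beta-H(\alpha)].$$
Let $-\mu$ be the stationary mean of $y$, and let $\nu$ be the $\sigma$-essential supremum of $y$. By (A2.3), $\nu\ge c_0$. The next lemma is standard in substance [12]. It is proved in the Appendix because we need uniformity in $\alpha$.

**Lemma 2.1.** *There are uniformly bounded functions $u_\alpha$ on $M$, with $u_0=0$, such that the following hold.*

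(i) *The formula*
$$Q_\alpha(\xi,d\xi')=\exp[\alpha y(\xi')+u_\alpha(\xi')-u_\alpha(\xi)-H(\alpha)]\,p(\xi,\xi')\sigma(d\xi')$$
*defines a transition function, which contracts oscillations of functions by the factor $1-c_0^4$. Both $u_\alpha$ (in the sup norm) and $Q_\alpha$ (in total variation) are globally Lipschitz in $\alpha$.*

(ii) *$H$ is convex, $H'$ is Lipschitz, and $H'(\alpha)$ is the stationary mean of $y$ under $Q_\alpha$. Also $H(0)=0$, $H'(0)=-\mu$ and $H'(\infty)=\nu$.*

(iii) *For $x\in\mathcal E$, $|x|\ge1$ and $\alpha\ge0$,*
$$\Big|\log\int e^{\alpha y(\xi')+u_\alpha(\xi')}p^x(\xi,\xi')\sigma(d\xi')-u_\alpha(\xi)-H(\alpha)\Big|\le C\min(1,\alpha)\,\omega(|x|).$$

**A2.5.** *At each end, $\mu>0$ and $\int_{-\mu}^\nu\log L'(\beta)\,d\beta<\infty$.*

Let $\zeta>0$ be an auxiliary random variable with
$$P\{\zeta\le\alpha\}=\frac{H'(\alpha)+\mu}{\mu+\nu},\qquad\alpha\ge0.\tag{2.2}$$
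Its density is bounded, so $E\zeta^{-1/2}<\infty$. Since $L'$ is the generalized inverse of $H'$, $\zeta$ has the law of $L'(\beta)$ with $\beta$ uniform on $(-\mu,\nu)$. Hence (1.4) reads
$$C^*=(\mu+\nu)A^*,\qquad\log A^*=1+\kappa^2/4+E\log\zeta.\tag{2.3}$$

The *critical end* is the one with the smaller $\rho$ or, in case of a tie, the smaller $C^*$. Unless stated otherwise, all symbols refer to that end.

**Remark.** The integral in (A2.5) is finite if $\sigma\{y\ge\nu-z\}\ge z^C$ for small $z>0$. Indeed, then $H'(\alpha)\ge H(\alpha)/\alpha\ge\nu-O(\alpha^{-1}\log\alpha)$ as $\alpha\to\infty$, which bounds the tail of $\zeta$.

**Example 1.** Let $r=1$ and $b(x,\xi)=-\mu\tanh x+\xi$, with $0<\mu<1$. Let $\xi_n=\pm1$ be a symmetric Markov chain with positive transition probabilities. The assumptions hold, and $\rho=\mu$. If the signs are independent, then $P\{\zeta\le\alpha\}=\tanh\alpha$. The classical integral $\int_0^\infty\log\alpha\,\operatorname{sech}^2\alpha\,d\alpha=\log(\pi/4)-\gamma_E$, where $\gamma_E$ is Euler's constant, gives
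$$\kappa=\sqrt{2\log(1/\mu)},\qquad C^*=\frac{\pi e^{1-\gamma_E}}{4\sqrt\mu}.$$

**Example 2.** In $R^r$, let $b(x,\xi)=-\mu x/\sqrt{1+|x|^2}+\xi$, with $0<\mu<1$ and the $\xi_n$ independent and uniform on the unit ball. Replace $\xi$ by $U(x)\xi$, where $U(x)$ is a measurable orthogonal matrix with first column $x/|x|$, and $U(0)=I$. The law of $\{X_n\}$ is unchanged. The assumptions then hold with $y(\xi)=\xi^{(1)}-\mu$.

**Regular Gains.** For any $\kappa>0$ and real $d$, call a gain sequence *regular of type $(\kappa,d)$* if, for large $n$,
$$a_n=n^{-1}e^{\kappa s_n}g(s_n),\qquad 0<g\in C^1,\qquad sg'(s)/g(s)\to d.$$
The sequence (1.6) has $d=0$ and $g\to0$.

**Lemma 2.2.** *For a regular sequence of type $(\kappa,d)$:*

(i) *$a_n$ is regularly varying with index $-1$. Eventually $n^{2/3}a_n$ decreases and $na_n$ increases to infinity. Also $t_n\sim2s_nna_n/\kappa$.*

(ii) *If $k\sim Ane^{-\gamma s_n}$ with $A,\gamma>0$, then*
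$$\frac{t_k}{t_n}=e^{-\kappa\gamma/2}\Big[1+\frac\kappa{2s_n}\Big(\log A-\frac{\gamma^2}4-\frac{(1+d)\gamma}\kappa+o(1)\Big)\Big].$$

(iii) *For each $z>0$, $s_k(t_{\lfloor k/z\rfloor}/t_k-1)\to-(\kappa/2)\log z$ as $k\to\infty$. For large $k$, the left side is at least $-C(1+\log^+z)$ for all $z>0$.*

## 3. THE BASIC THEOREM

We use two estimates, which are proved in Section 4. Both assume (A2.1)–(A2.5).

**Lemma 3.1.** *Put $j=\lceil n^{3/4}\rceil$. Suppose that a gain sequence satisfies, for some $c>0$ and all large $n$,*
$$t_j\ge e^{cs_n},\qquad t_n\ge e^{cs_n}t_j.\tag{3.1}$$
*Let $A,\delta>0$ and $k=\lceil Af(n)\rceil$. As $n\to\infty$ along the indices for which*
$$E\,t_{\lfloor k/\zeta\rfloor\wedge n}\ge(\rho+\delta/s_n)\,t_n,\tag{3.2}$$
*we have $\log P\{|X_n|>\epsilon\}\ge-(\mu+\nu+o(1))k$.*

**Lemma 3.2.** *For a regular sequence of type $(\kappa,d)$ with $g\to0$,*
$$\liminf_N(-\log P_N)/f(N)\ge e^dC^*.$$

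We can now state the main result.

**Theorem 3.1.** *Assume (A2.1)–(A2.5), and fix $\epsilon>0$ and the initial condition.*

(a) *For every gain sequence,*
$$J:=\liminf_N\frac{-\log P_N}{f(N)}\le C^*.$$
*If $J>0$, then for each $d<\log(J/C^*)$ there are $c,C>0$ such that, for large $n$,*
$$c\,s_n^{1+d}e^{\kappa s_n}\le t_n\le Cs_ne^{\kappa s_n}.\tag{3.3}$$

(b) *For a regular sequence of type $(\kappa,d)$ with $g\to0$,*
$$\lim_N\frac{-\log P_N}{f(N)}=e^dC^*.$$

**Remarks.** Parts (a) and (b) give (1.5), and (3.3) with $J=C^*$ gives the uniqueness statement after (1.6). Taking $g(s)=s^d$, $d<0$, in (b) shows that the range of $d$ in (3.3) cannot be extended beyond $\log(J/C^*)$.

If $a_nf(n)\to0$, for instance if $a_n=(\log n)^C/n$, then (a) gives $\limsup a_N\log P_N=0$. For these gains, the conditioning in (1.2) cannot be dropped.

Part (a) limits bounds that hold for all large $N$. It makes no claim about selected horizons, data-dependent gains, projection or averaging.

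**Proof.** (i) Let $\psi_n$ be the partial sums of a regular sequence of type $(\kappa,d)$. Take $A>e^dA^*$ and $k=\lceil Af(n)\rceil$. Since $k=o(n)$ and $s_k\sim s_n$, Lemma 2.2(iii) and Fatou's lemma give
$$E\,\psi_{\lfloor k/\zeta\rfloor\wedge n}\ge\psi_k\Big[1-\frac\kappa{2s_n}(E\log\zeta+o(1))\Big].$$
Apply Lemma 2.2(ii) with $\gamma=\kappa$, and use $e^{-\kappa^2/2}=\rho$ and (2.3). The right side equals
$$\rho\psi_n\Big[1+\frac\kappa{2s_n}\big(\log(A/A^*)-d+o(1)\big)\Big].$$
Thus there is $\delta>0$ such that, for all large $n$,
$$E\,\psi_{\lfloor k/\zeta\rfloor\wedge n}\ge(\rho+\delta/s_n)\psi_n.\tag{3.4}$$

Regular sequences satisfy (3.1), because $\log t_n\sim\kappa s_n$. So Lemma 3.1 gives $\limsup(-\log P_N)/f(N)\le(\mu+\nu)A$ for them. Letting $A\downarrow e^dA^*$ and using Lemma 3.2 proves (b).

(ii) Now take any gain sequence with $J>0$. Choose $c_1>0$ so small that $l=\lfloor c_1f(n)\rfloor$ satisfies $c_0^{2l}>P_n$ for large $n$. Then no prescribed run of $l$ pushes can force an escape at or after time $n$.

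Outward pushes at steps $n+1,\dots,n+l$ give $Z_{n+l}\ge c_0(t_{n+l}-t_n)$. Hence $t_{n+l}-t_n\le\epsilon/c_0$. On the same block, $\sum1/f(i)\ge c_1/2$. Summing over consecutive blocks, and applying Lemma 2.2(i) to $1/f$, gives
$$t_n=O\Big(\sum_{i\le n}1/f(i)\Big)=O(s_ne^{\kappa s_n}).\tag{3.5}$$

Outward pushes at steps $1,\dots,l$ give $Z_n\ge c_0t_l-K(t_n-t_l)$, so this quantity is at most $\epsilon$. Hence $t_n\ge\theta t_l$ for large $n$, where $\theta=1+c_0/(2K)$. Also $s_n-s_l\le\kappa$ for large $n$. By iteration, for some $n_0$,
$$t_n\ge\theta^{(s_n-s_m)/\kappa-1}t_m,\qquad n\ge m\ge n_0.$$
This implies (3.1).

(iii) Fix $d$ with $e^dC^*<J$, and choose $A$ with $e^dA^*<A<J/(\mu+\nu)$. Take $\psi$ and $\delta$ as in (i), with $g(s)=s^d$. By Lemma 3.1 and the choice of $A$, (3.2) fails for all large $n$.

Suppose that $t_n/\psi_n=\min_{1\le i\le n}t_i/\psi_i$ for some large $n$. Then (3.4) gives
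$$E\,t_{\lfloor k/\zeta\rfloor\wedge n}\ge\frac{t_n}{\psi_n}E\,\psi_{\lfloor k/\zeta\rfloor\wedge n}\ge(\rho+\delta/s_n)t_n,$$
which is (3.2), a contradiction. So the running minimum is eventually constant, and $\inf_nt_n/\psi_n>0$. With (3.5), this proves (3.3).

Finally, (3.3) forces $d\le0$. Since $d$ was any number with $e^dC^*<J$, we get $J\le C^*$. $\square$

## 4. PROOFS OF THE TWO ESTIMATES

### 4.1. Proof of Lemma 3.1

Write $s=s_n$, $\alpha_i=k/i$ and $\beta_i=H'(\alpha_i)$. We will tilt step $i$ by $\alpha_i$.

(i) By (2.2),
$$\sum_{i\le n}a_i\beta_i=(\mu+\nu)\big(E\,t_{\lfloor k/\zeta\rfloor\wedge n}-\rho t_n\big).$$
Put $\delta_1=(\mu+\nu)\delta/2$. By (3.1) and (3.2), $\sum_{j<i\le n}a_i\beta_i\ge\delta_1t_n/s$ for large $n$. The $\beta_i$ are nonincreasing, so their running weighted averages are too. Therefore
$$\sum_{j<i\le m}a_i\beta_i\ge\delta_1(t_m-t_j)/s,\qquad j\le m\le n.\tag{4.1}$$

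(ii) Let $h=c_0t_j/3$. By (3.1), $\omega(h)=o(s^{-2})$. Use the first $j$ steps to push in a fixed direction into the critical end $\mathcal E$. With probability at least $c_0^{2j}=e^{-o(k)}$, this gives $X_j\in\mathcal E$ and $Z_j\ge2h$. Condition on any such history. The estimates below are uniform in it.

Put $\mathcal E_h=\{x\in\mathcal E:|x|\ge h\}$. Since $h\to\infty$, it suffices to bound from below the probability of
$$\Omega=\{X_m\in\mathcal E_h\text{ for all }j\le m\le n\}.$$
This probability is unchanged if $p^x$ is replaced by $p$ for $x\notin\mathcal E_h$. Make that replacement, and call the resulting law $P$.

Define $Q$ by giving $\xi_i$, for $j<i\le n$, a conditional density proportional to
$$\exp[\alpha_iy(\xi')+u_{\alpha_i}(\xi')]\,p^{X_{i-1}}(\xi_{i-1},\xi').$$
This conditional law is within $O(\omega(h))$ of $Q_{\alpha_i}(\xi_{i-1},\cdot)$ in total variation.

Let $l=\lceil s\rceil$. Over $l$ steps after time $j$, the tilt changes by at most $lk/j^2\le ln^{-1/2}$. Replace the $l$ transitions leading to $\xi_i$ by $Q_{\alpha_i}$, one at a time. By Lemma 2.1(i), the resulting errors are bounded by a geometric series. So, for $i\ge j+l$,
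$$\big|E_Q[y(\xi_i)\mid\mathcal F_{i-l}]-\beta_i\big|\le C\big[\omega(h)+ln^{-1/2}+(1-c_0^4)^l\big]=o(s^{-2}).\tag{4.2}$$

(iii) We claim that, with $Q$-probability tending to one,
$$\sum_{j<i\le m}a_i(y(\xi_i)-\beta_i)\ge-t_m/s^2\quad\text{for all }j<m\le n.\tag{4.3}$$
The first $l$ terms and the errors (4.2) contribute at most $t_m/(2s^2)$ in absolute value. The remaining terms $a_i(y(\xi_i)-E_Q[y(\xi_i)\mid\mathcal F_{i-l}])$ split, according to $i$ modulo $l$, into $l$ martingale difference sequences. We have $\sum_{i\le m}a_i^2\le\bar at_m$. By Azuma's inequality and a union bound, (4.3) fails with probability at most
$$nl\exp[-ct_j/(l^2s^4)].$$
This tends to zero by (3.1), since $n=e^{s^2}$.

Suppose that (4.3) holds and $X_j,\dots,X_{m-1}\in\mathcal E_h$. Then (2.1) and (4.1) give
$$Z_m\ge2h+(t_m-t_j)\big(\delta_1/s-\omega(h)-s^{-2}\big)-t_j/s^2\ge h.$$
The steps are bounded, so $X_m$ is in the same end. By induction, (4.3) implies $\Omega$. Thus $Q(\Omega)\to1$.

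(iv) By Lemma 2.1(iii),
$$\log\frac{dQ}{dP}=\sum_{j<i\le n}\big[\alpha_iy(\xi_i)-H(\alpha_i)+u_{\alpha_i}(\xi_i)-u_{\alpha_i}(\xi_{i-1})+O(\alpha_i\omega(h))\big].$$
The $u$-terms sum to $O(1+\alpha_j)=o(k)$. The first $l$ of the other terms contribute $O(l\alpha_j)=o(k)$. Since $\sum_{j<i\le n}\alpha_i\le ks^2$, (4.2) gives
$$E_Q\log\frac{dQ}{dP}\le\sum_{i\ge1}[\alpha_iH'(\alpha_i)-H(\alpha_i)]+o(k).$$
The function $\alpha H'(\alpha)-H(\alpha)$ is nonnegative and nondecreasing on $[0,\infty)$. So the last sum is at most
$$k\int_0^\infty\frac{\alpha H'(\alpha)-H(\alpha)}{\alpha^2}\,d\alpha=k\Big[\frac{H(\alpha)}\alpha\Big]_0^\infty=(\mu+\nu)k.$$
The lemma now follows from the standard entropy inequality
$$\log P(\Omega)\ge-\frac{E_Q\log(dQ/dP)+\log2}{Q(\Omega)}.\qquad\square$$

### 4.2. A Local Estimate

The next estimate is of the type developed in [1]. We give a direct proof under our assumptions.

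**Lemma 4.1.** *Assume (A2.1) and (A2.2), and let the gains be regular. For each $R>0$ there are $c>0$ and indices $m'\sim m$ such that, for large $m$,*
$$P\{Z_m>\epsilon\}\le P\{Z_{m'}>2R\}+e^{-c/a_m}.$$

**Proof.** Choose $T$ so that every ODE solution with $|x(0)|\le2R$ has $|x(T)|\le\epsilon/2$. Let $m'=m-\lceil T/a_m\rceil$. Then $m'\sim m$ and $t_m-t_{m'}\to T$. Write $b_i=b(X_{i-1},\xi_i)$.

There is $\delta>0$ such that, for large $m$, the event $\{Z_{m'}\le2R,\ Z_m>\epsilon\}$ implies
$$\max_{m'<n\le m}\Big|\sum_{m'<i\le n}a_i(b_i-\bar b(X_{i-1}))\Big|>\delta.$$
Otherwise, by Ascoli's theorem and the continuity of $\bar b$, a sequence of interpolated paths would converge to a solution contradicting the choice of $T$.

By uniform ergodicity and (A2.2), there is a fixed $l$ such that
$$|E[b_i\mid\mathcal F_{i-l}]-\bar b(X_{i-1})|\le\delta/(4T)$$
whenever $i$ is large and $Z_{i-1}\le2R+2KT$. So, on the event above, some partial sum of the terms $a_i(b_i-E[b_i\mid\mathcal F_{i-l}])$ exceeds $\delta/2$ in norm. These terms form $l$ martingale difference sequences, and $\sum_{m'<i\le m}a_i^2=O(a_m)$. The maximal form of Azuma's inequality completes the proof. $\square$

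### 4.3. Proof of Lemma 3.2

It suffices to show that, for some $R$,
$$\log P\{Z_m>2R\}\le-(e^dC^*-o(1))f(m).\tag{4.4}$$
Indeed, $a_mf(m)=g(s_m)\to0$, so Lemma 4.1 then gives the same bound for $P\{Z_m>\epsilon\}$. Summing over $m\ge N$ does not change the constant, because $f$ is eventually increasing and $\sum_me^{-\eta f(m)}<\infty$ for every $\eta>0$.

(i) Take $R\ge|x_0|$ large, and put $T_i=t_m-t_i$ and $B_i=R+\sqrt{T_i}$. On $\{Z_m>2R\}$, let $j\ge1$ be the least index with $Z_i>B_i$ for all $j\le i\le m$. Then
$$Z_j\le B_{j-1}+K\bar a\le B_j+R/2.$$
Hence $j<m$, the points $X_j,\dots,X_m$ lie in a single end, and $Z_m-Z_j\ge R/2-\sqrt{T_j}$.

Let $\Omega_j$ be this event, for a specified $j$ and a specified end. There are at most $2m=e^{o(f(m))}$ such events, so we bound them separately. Until the last sentence of the proof, $H,\mu,\nu,\rho,\zeta,A^*$ refer to the specified end. The quantities $\kappa$ and $f$ remain those of the critical end.

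For $\lambda>0$, apply Lemma 2.1(iii) successively with $\alpha=\lambda a_i$, $j<i\le m$. Together with (2.1) and Chebyshev's inequality, this gives
$$\log P(\Omega_j)\le\sum_{j<i\le m}H(\lambda a_i)+\lambda\Big[\sqrt{T_j}-\frac R4+C\int_0^{T_j}\omega(R+\sqrt z)\,dz\Big]+C.\tag{4.5}$$
Here the integral bounds $\sum a_i\omega(B_{i-1})$. The $u$-terms contribute at most $C+C\lambda\sum_i|a_i-a_{i+1}|$, which is at most $C+\lambda R/4$ for large $R$. The constant $C$ does not depend on $R$.

(ii) Fix $D>1$, and suppose that $j\ge m/D$. Choose $\alpha_0>0$ with $H(\alpha)\le-3\mu\alpha/4$ on $[0,\alpha_0]$, and take $\lambda=\alpha_0/a_j$. Fix $R$ so large that $C\omega(R)\le\mu/4$ and $R/4\ge1+1/(2\mu)$. Then (4.5) is at most
$$\lambda\big[-\mu T_j/2+\sqrt{T_j}-R/4\big]+C\le-\lambda+C\le-\frac{\alpha_0}{Da_m}+C.$$
Divided by $f(m)$, this tends to $-\infty$.

(iii) Suppose that $j<m/D$. Let $A=e^dA^*$, $k=\lceil Af(m)\rceil$ and $\lambda=1/a_k$. By Lemma 2.2, $\lambda t_m=O(ks_m)$ and $\log t_m\sim\kappa s_m$. The bracket in (4.5) is at most
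$$C\sqrt{t_m}+Ct_m\omega(t_m^{1/4})=o(t_m/s_m).$$
Therefore, uniformly in $j$,
$$\log P(\Omega_j)\le S_j+o(k),\qquad S_j=\sum_{j<i\le m}H(\lambda a_i).$$

For large $m$, the terms $H(\lambda a_i)$ are first positive and then nonpositive. Hence $S_j\le\max(S_0,S_{\lfloor m/D\rfloor})$. For $i>m/D$ we have $\lambda a_i\to0$, so
$$S_{\lfloor m/D\rfloor}\sim-\mu\lambda ma_m\log D\le-\mu k\log D.$$
This is enough for (4.4) if $D$ is large. It remains to bound $S_0$.

(iv) Integrating (2.2) gives $H(\alpha)=(\mu+\nu)[E(\alpha-\zeta)^+-\rho\alpha]$. Hence
$$\frac{S_0}{(\mu+\nu)k}\le EG_k(\zeta)+\frac{t_k-\rho t_m}{ka_k},\tag{4.6}$$
where
$$G_k(z)=-\frac1k\sum_{i\le k}\min\Big(\frac{a_i}{a_k},z\Big)+\frac1k\sum_{i>k}\Big(\frac{a_i}{a_k}-z\Big)^+.$$
For large $k$ and $i>k$, we have $a_i/a_k\le(k/i)^{2/3}$. Thus $G_k(z)\le3z^{-1/2}$. By regular variation,
$$G_k(z)\to-\int_0^1\min(1/x,z)\,dx+\int_1^\infty(1/x-z)^+dx=-1-\log z.$$
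Since $E\zeta^{-1/2}<\infty$, Fatou's lemma gives $\limsup EG_k(\zeta)\le-1-E\log\zeta$.

If this end has $\rho>e^{-\kappa^2/2}$, the last term of (4.6) tends to $-\infty$ by Lemma 2.2. Otherwise $\rho=e^{-\kappa^2/2}$, and by Lemma 2.2 and (2.3) that term tends to
$$\log A-\kappa^2/4-1-d=E\log\zeta.$$
In this case
$$S_0\le-(\mu+\nu-o(1))k=-\big(e^d(\mu+\nu)A^*-o(1)\big)f(m).$$
By the definition of the critical end, $(\mu+\nu)A^*$ is at least the critical constant $C^*$, and (4.4) follows. $\square$

## 5. AN EXTENSION: THE QUANTILE RECURSION

Let the $\xi_n$ be i.i.d. with a continuous distribution function $F$. Let $0<q<1$, and suppose that $0$ is the only solution of $F(x)=q$. Consider
$$X_n=X_{n-1}+a_n\big(q-I_{\{\xi_n\le X_{n-1}\}}\big).\tag{5.1}$$
Conditions (A2.1) and (A2.2) hold with $p^x\equiv1$, but (A2.3) fails. We use the following instead, where $\asymp$ means equality up to constant factors.

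**A5.1.** *For some $\tau>0$, $-\log(1-F(x))\asymp x^\tau$ and $-\log F(-x)\asymp x^\tau$ as $x\to\infty$.*

In this section, set
$$\rho=\min(q,1-q),\qquad\kappa=\sqrt{\frac{2\log(1/\rho)}{1+\tau}},\qquad v(n)=n\,s_n^{\tau/(1+\tau)}e^{-\kappa s_n}.$$

**Theorem 5.1.** *For (5.1) under (A5.1), there is $C_1<\infty$, not depending on the gains, such that every gain sequence satisfies*
$$\liminf_N(-\log P_N)/v(N)\le C_1.$$
*This lower limit is positive when $a_n=1/v(n)$ for $n\ge2$.*

**Example.** For the median of Gaussian data, the optimal order of $-\log P_N$ is
$$N(\log N)^{1/3}\exp\Big(-\sqrt{\tfrac23\log2\,\log N}\Big).$$

**Proof.** By reflection we may take $q=1-\rho$. Put $\gamma=(1+\tau)\kappa$, so that $e^{-\kappa\gamma/2}=\rho$. The sequence $1/v(n)$ is regular of type $(\kappa,-\tau/(1+\tau))$. By Lemma 2.2(i), its partial sums $t_n^*$ satisfy
$$ne^{-\gamma s_n}(t_n^*)^\tau\asymp v(n).\tag{5.2}$$

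(i) *Arbitrary gains.* Let $J$ be the lower limit in the theorem, and suppose that $J>1$. While $|X_i|\le\epsilon$, an outward step has probability at least $\min(F(-\epsilon),1-F(\epsilon))>0$. The argument for (3.5), with the pushes stopped at the exit time, gives $\limsup t_n/t_n^*\le C$. This $C$ does not depend on the gains.

Let $\psi_n$ be the partial sums of $e^{\kappa s_n}/n$. Then $t_n^*=o(\psi_n)$. By Lemma 2.2(ii), we can fix $A$ so large that $k=\lceil Ane^{-\gamma s_n}\rceil$ satisfies $\psi_k\ge\rho\psi_n$ for large $n$.

By (A5.1) and (5.2), for large $n$ the first $k$ steps are all upward with probability at least
$$[1-F(|x_0|+t_n)]^k\ge e^{-C_2v(n)},$$
where $C_2$ does not depend on the gains. On this event, $X_n\ge x_0+t_k-\rho t_n$.

If $J>C_2$, it follows that $t_k\le\rho t_n+\epsilon+|x_0|$ for large $n$. With $\tilde t_n=t_n-(\epsilon+|x_0|)/q$, this says $\tilde t_k\le\rho\tilde t_n$. Hence, for large $n$,
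$$\tilde t_n/\psi_n\ge\tilde t_k/\psi_k>0.$$
Iterating the map $n\mapsto k$ gives $\liminf t_n/\psi_n>0$. This contradicts $t_n=O(t_n^*)$. Thus $J\le\max(1,C_2)$.

(ii) *The gains $1/v(n)$.* By Lemma 4.1 and summation over $m$, it suffices to prove $P\{Z_m>2R\}\le e^{-cv(m)}$ for some $R$ and all large $m$.

Let $\chi_i$ be the indicator that step $i$ is outward. There is $c_2>0$ such that, for large $R$ and $Z_{i-1}>R$,
$$Z_i-Z_{i-1}\le a_i(\chi_i-\rho),\qquad P\{\chi_i=1\mid\mathcal F_{i-1}\}\le\exp(-2c_2Z_{i-1}^\tau).$$
By Lemma 2.2(ii), we can now fix $A$ so small that $k=\lceil Ame^{-\gamma s_m}\rceil$ satisfies $t_k\le\rho t_m-t_m/s_m$ for large $m$.

Put $B_i=R+\rho(t_m-t_i)/2$. On $\{Z_m>2R\}$, let $j\ge k$ be the least index with $Z_i>B_i$ for all $j\le i\le m$. Call the corresponding event $\Omega_j$. We always have $Z_k\le|x_0|+qt_k$. If $j>k$, then $Z_j\le B_j+R/2$. So on $\Omega_j$, for large $R$,
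$$\sum_{j<i\le m}a_i\chi_i\ge2+\Delta_j,$$
where $\Delta_k=t_m/s_m$, and $\Delta_j=\rho(t_m-t_j)/2$ for $j>k$.

Suppose that $\lambda>0$ satisfies
$$\lambda a_i\le c_2B_{i-1}^\tau,\qquad j<i\le m.\tag{5.3}$$
Since $e^z-1\le ze^z$, on $\{Z_{i-1}>B_{i-1}\}$ we have
$$\log E[e^{\lambda a_i\chi_i}\mid\mathcal F_{i-1}]\le\lambda a_i\exp(-c_2B_{i-1}^\tau).$$
These bounds sum to at most $(2\lambda/\rho)\int_R^\infty e^{-c_2x^\tau}dx\le\lambda$, for large $R$. Therefore
$$P(\Omega_j)\le\exp[-\lambda(1+\Delta_j)].\tag{5.4}$$

If $j>m/2$, take $\lambda=1/a_j\ge v(m)/2$. Then (5.3) holds for large $R$.

If $k\le j\le m/2$, then $\Delta_j\ge ct_m/s_m$. Take $\lambda=\eta t_m^\tau/a_k$, with $\eta>0$ small and fixed. By Lemma 2.2 and (5.2),
$$\lambda t_m/s_m\asymp kt_m^\tau\asymp v(m).$$
It remains to check (5.3) for this $\lambda$. For $k<i\le me^{-\kappa s_m/2}$, Lemma 2.2(ii) gives $B_{i-1}\ge ct_m$, while $\lambda a_i\le\eta t_m^\tau$. So (5.3) holds there if $\eta$ is small. For larger $i\le m$,
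$$\lambda a_i\le\lambda a_me^{\kappa s_m/2}=O(s_me^{\kappa s_m/2}/t_m)\to0.$$

In both cases, (5.4) gives $P(\Omega_j)\le e^{-cv(m)}$. Summing over $j\le m$ completes the proof. $\square$

## 6. APPENDIX. PROOFS OF LEMMAS 2.1 AND 2.2

**Proof of Lemma 2.1.** We use the contraction argument of Birkhoff [13]. For bounded $u$, put
$$\mathcal Tu(\xi)=\log\int e^{u(\xi')}p(\xi,\xi')\sigma(d\xi').$$
For two values of $\xi$, the probability measures proportional to $e^up(\xi,\cdot)\sigma$ have density ratio at least $c_0^4$. Differentiating along the segment from $u$ to $u'$ therefore gives
$$\operatorname{osc}(\mathcal Tu-\mathcal Tu')\le(1-c_0^4)\operatorname{osc}(u-u').$$

So $u\mapsto\mathcal T(u+\alpha y)$ has a unique fixed point $u_\alpha$ modulo constants. Normalize it to vanish at a fixed point of $M$. Then $u_0=0$ and $|u_\alpha|\le2\log(1/c_0)$. Iteration shows that the constant $\mathcal T(u_\alpha+\alpha y)-u_\alpha$ equals $H(\alpha)$. The contraction also gives
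$$|u_\alpha-u_{\alpha'}|\le2Kc_0^{-4}|\alpha-\alpha'|.$$
Hence $H(\alpha)$ and the log-density of $Q_\alpha$ are Lipschitz in $\alpha$, and (i) follows.

By (i), the stationary mean $\beta(\alpha)$ of $y$ under $Q_\alpha$ is Lipschitz. The relative entropy per step of the stationary $Q_\alpha$-chain with respect to $Q_{\alpha'}$ is
$$(\alpha-\alpha')\beta(\alpha)-H(\alpha)+H(\alpha')\ge0.$$
Thus $H$ is convex and $H'=\beta$. Since $H(\alpha)=\log\int e^{\alpha y}d\sigma+O(1)$, we have $H'(\infty)=\nu$. This proves (ii).

For (iii), the expression vanishes if $p^x$ is replaced by $p$. The bound $C\omega(|x|)$ follows from $|\log(p^x/p)|\le C\omega(|x|)$. For $\alpha\le1$, the two integrals are bounded away from zero, and they differ by
$$\int(e^{\alpha y+u_\alpha}-1)(p^x-p)\,d\sigma=O(\alpha\,\omega(|x|)).\qquad\square$$

**Proof of Lemma 2.2.** The derivative of $\log(na_n)$ with respect to $\log n$ is $(\kappa+o(1))/(2s_n)$. This gives the regular variation and the monotonicity statements.

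Comparison with an integral gives $t_n=\Psi(s_n)+O(1)$, where $\Psi'(s)=2sg(s)e^{\kappa s}$. We have
$$\Psi''/\Psi'=\kappa+(1+d+o(1))/s.$$
By l'Hôpital's rule, $\Psi'\sim\kappa\Psi$, which proves (i). The same rule gives $\int^s\Psi'(z)z^{-1}dz\sim\Psi(s)/s$. Integrating the formula for $\Psi''$ then yields
$$\Psi'/\Psi=\kappa+(1+d+o(1))/s.$$
In (ii),
$$s_n-s_k=\frac\gamma2-\frac{\log A-\gamma^2/4+o(1)}{2s_n}.$$
Integrating $\Psi'/\Psi$ over $[s_k,s_n]$ gives the claim.

For (iii), regular variation gives $(t_{\lfloor k/z\rfloor}-t_k)/(ka_k)\to-\log z$, and the limit follows from (i). The lower bound is trivial for $z\le1$. For large $k$ we have $ia_i\le ka_k$ for all $i\le k$. So, for $z>1$,
$$t_k-t_{\lfloor k/z\rfloor}\le ka_k\sum_{k/z<i\le k}\frac1i\le ka_k(1+\log z).$$
Together with (i), this proves the lower bound. $\square$
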